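# Recovering a Sparse Principal Component from Matrix–Vector Products: A Jump from $\log^* n$ to Polynomially Many Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A spike with about $k$ nonzero entries is planted in an $n\times n$ Gaussian matrix, which can be accessed only through exact, adaptively chosen matrix–vector products. Computation is unrestricted. We determine how many products are needed to recover the spike whenever $n^{\Omega(1)}\le k\le n^{1-\Omega(1)}$. The answer depends on a signal-to-noise ratio $\lambda$ and an explicit constant $\lambda_c$, which equals $1/e$ for a planted submatrix and $1$ for a spike with random signs. For $\lambda>\lambda_c$, the number of products is $\log^* n+O(1)$ if the entries of the spike have nonzero mean, and $\Theta(\log n)$ otherwise. For $\lambda<\lambda_c$, it is $n^{o(1)}k/\lambda$. In particular, the cost of finding a Gaussian hidden clique of size $c\sqrt n$ jumps from $\log^*n+O(1)$ to $n^{1/2+o(1)}$ as $c$ falls below $1/\sqrt e$. The lower bounds are unconditional. They combine moment bounds for likelihood ratios with the Park–Pham theorem on expectation thresholds.

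## 1. Introduction

Estimating a sparse leading eigenvector of a large noisy matrix is a basic task in machine learning, and the iterative methods used for it spend most of their work multiplying the matrix by vectors. We ask how many multiplications are needed in the following standard model.

**Definition 1 (Sparse spiked model).** Let $\xi$ be a random variable with $0<|\xi|\le 1$, and let $\rho=k/n$. The coordinates of $\theta\in\mathbb R^n$ are independent. Each is a copy of $\xi$ with probability $\rho$ and is zero otherwise. For $\mu>0$,
$$Y=\mu\,\theta\theta^\top+W,$$
where $W$ is an independent GOE matrix, with variance $1$ off the diagonal and $2$ on it. The support of $\theta$ is denoted by $S$.

A uniform sign $\xi$ gives sparse principal component analysis (PCA). The case $\xi\equiv1$ is submatrix localization, and if also $\mu=1$ it is the Gaussian hidden clique problem.

**Definition 2 (Query algorithm).** An algorithm with $T$ queries chooses $v_1,\dots,v_T\in\mathbb R^n$ in turn, receives $Yv_t$ exactly after choosing $v_t$, and outputs a unit vector $\hat v$. Each choice is an arbitrary measurable function of the model parameters, the earlier responses and a random seed.

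Since $Yv$ is the gradient of $v^\top Yv/2$, this is the first-order oracle model for PCA. It contains the Lanczos method, projected gradient ascent, truncated power iteration and approximate message passing (AMP).

**Definition 3 (Recovery and failure).** An algorithm *recovers* $\theta$ if $\langle\hat v,\theta\rangle^2/\|\theta\|^2\to1$ in probability. It *fails* if this ratio tends to $0$ in probability.

The relevant signal-to-noise ratio is
$$\lambda=\mu^2k^2/n .$$
With $\xi'$ an independent copy of $\xi$, define
$$\phi(s)=\mathbb E\big[\xi\xi'e^{s\xi\xi'}\big]=\sum_{j\ge0}(\mathbb E\xi^{j+1})^2\frac{s^j}{j!},\qquad \lambda_c=\sup_{s>0}\frac{s}{\phi(s)} .$$
The function $\phi$ is increasing and convex on $[0,\infty)$, and
$$(\mathbb E\xi^2)^2s\le\phi(s)\le e^s. \tag{1}$$
For $\xi\equiv1$ we have $\phi(s)=e^s$ and $\lambda_c=1/e$. For a uniform sign, $\phi=\sinh$ and $\lambda_c=1$, which is the spectral threshold.

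The recursion $s_{t+1}=\lambda\phi(s_t)$ is the sparse limit of the state evolution of AMP, and it stalls at a fixed point when $\lambda<\lambda_c$. A general query algorithm has much more freedom than AMP. It can probe single columns, use discontinuous rules, and search over all supports between queries. This raises the question: *does $\lambda_c$ remain a barrier for all query algorithms, and how many queries are needed on each side of it?*

We show that it does, and that the number of queries is as follows.

| | $\mathbb E\xi\neq0$ | $\mathbb E\xi=0$ |
|---|---|---|
| $\lambda>\lambda_c$ | $\log^*n+O(1)$ | $\Theta(\log n)$ |
| $\lambda<\lambda_c$ | $n^{o(1)}\,k/\lambda$ | $n^{o(1)}\,k/\lambda$ |

Here $\log^*$ is the iterated logarithm. The main result is the lower bound in the second row.

The proof starts from the fact that a query $v$ reveals no more than $\mu\langle v,\theta\rangle\theta$ in fresh Gaussian noise. The gain $\mu\langle v,\theta\rangle$ is unknown to the algorithm. We cannot afford to disclose it in the analysis, because accurate gains would let the algorithm locate elements of $S$ by binary search. We therefore study a channel whose gains are hidden, depend arbitrarily on $\theta$, and have bounded total energy $s$.

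Moments of likelihood ratios show that the posterior of $S$ in this channel is spread out. The Park–Pham theorem and a matrix Chernoff bound then show that the large coordinates of any vector in the query span contribute little to its correlation with $\theta$. Once those coordinates are clipped, concentration is strong enough for a union bound over all gain sequences. This yields the map $s\mapsto\lambda\phi(s)$ with its exact constant.

## 2. Related work

The constant $1/e$ was found by Deshpande and Montanari [4], whose message passing algorithm finds hidden cliques of size $(1+\epsilon)\sqrt{n/e}$ in nearly linear time. Hajek, Wu and Xu [6] extended it to Gaussian submatrices with $\Omega(\sqrt n)\le k\le o(n)$. For locally tree-like graphs, they showed in [7] that belief propagation succeeds in $\log^*n+O(1)$ iterations above $1/e$, and that local algorithms fail below it. Our upper bound uses their iterated-exponential growth argument and their thinning of one iteration to prevent overshoot. State evolution for sparse priors, including the role of the prior mean, is studied in [8].

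The optimality of AMP is known within several restricted classes. Celentano, Montanari and Wu [3] and Montanari and Wu [10] treat first-order methods with Lipschitz updates, a fixed prior and a constant number of iterations. Our algorithm takes the orthogonalized form used in [10]. For fixed priors, optimality among polynomials of growing degree is proved in [5, 9]. For the planted submatrix, Sohn and Wein [16] show that polynomials of degree $c\mu^{-2}$ fail below $1/e$.

Our bounds also cover a range in which the problem is computationally easy. If $\lambda$ is constant and $k\le n^{1/2-\epsilon}$, thresholding the entries of $Y$ recovers the spike. Below $\lambda_c$, it still takes $k^{1-o(1)}$ products.

The closest work in the query model is that of Simchowitz, El Alaoui and Recht [15]. They prove logarithmic lower bounds for a spike that is uniform on the sphere, and we use their Gaussian conditioning step and their idea of truncating the likelihood. Their recursion relies on the prior tail of $\langle v,\theta\rangle$ being light in every direction, which fails for a sparse spike. Exact-query lower bounds are also known for linear regression [2] and spherical tensor PCA [18].

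For planted clique with queries of bounded precision, Rashtchian, Woodruff, Ye and Zhu [13] derive lower bounds from communication complexity. These are at most of order $n/k^2$ products, up to logarithms, whereas reading about $n/k$ columns suffices. For the Gaussian hidden clique, we show that the answer is $n^{1+o(1)}/k$ throughout $n^{\Omega(1)}\le k\le(1-\epsilon)\sqrt{n/e}$, even with unlimited precision. Our proof needs Gaussian noise and does not settle the $0/1$ version.

Finally, we use the theorem of Park and Pham [12] as a black box. Spread distributions and planted models are connected in [11], and the row sampling estimate in Lemma 3 is of the kind introduced by Rudelson [14].

## 3. Main results

Logarithms are natural, and "with high probability" means with probability tending to one. All results are under the following assumption.

**Assumption 1.** The law of $\xi$ is fixed. For a constant $\beta>0$, we have $n^\beta\le k\le n^{1-\beta}$. Moreover, $\lambda=O(1)$ and $\mu^2k\ge\log^2n$.

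The last condition is automatic for constant $\lambda$. In general it says that $k/\lambda\le n/\log^2n$. With high probability $|S|\le2k$ and $\|\theta\|^2=(\mathbb E\xi^2+o(1))k$.

### 3.1. Upper and lower bounds above the threshold

Let $\lambda>\lambda_c$ be constant and $\mathbb E\xi\ne0$. Define
$$f_s(x)=\mathbb E\big[\xi e^{\xi x-s\xi^2/2}\big],$$
applied to vectors coordinatewise.

Start from $s_0=0$ and iterate $s_t=\lambda\phi(s_{t-1})$ until the first index $J$ with $\lambda\phi(s_{J-1})\ge\sqrt{\log n}$. At that index set instead
$$s_J=\min\{\lambda\phi(s_{J-1}),\,2\sqrt{\log n}\}.$$
Let $d_1=\phi(0)$ and $d_t=\phi(s_{t-1})-\phi(s_{t-2})$ for $2\le t\le J+1$, and put $s_{J+1}=s_J+\lambda d_{J+1}$. The numbers $\gamma_t=(s_t-s_{t-1})/(\lambda d_t)$ lie in $(0,1]$ and equal $1$ for $t\ne J$.

**Algorithm 1 (Orthogonalized message passing).**

1. Set $x^0=0$ and $h^1=f_0(x^0)$.
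2. For $t=1,\dots,J+1$:
   - Obtain the unit vector $v_t$ from $h^t$ by Gram–Schmidt against $v_1,\dots,v_{t-1}$. Let $\Pi_t$ be the projection onto the span of $v_1,\dots,v_t$.
   - Query $v_t$, draw $\zeta_t\sim N(0,I_n)$, and set
   $$x^t=x^{t-1}+\sqrt{s_t-s_{t-1}}\,\big(\sqrt{\gamma_t}\,(I-\Pi_t)Yv_t+\sqrt{1-\gamma_t}\,\zeta_t\big).$$
   - If $t\le J$, set $h^{t+1}=f_{s_t}(x^t)-f_{s_{t-1}}(x^{t-1})$.
3. Obtain $\hat\theta$ from $x^{J+1}/s_{J+1}$ by zeroing the entries of magnitude at most $1/\log n$. Return $\hat\theta/\|\hat\theta\|$.

**Theorem 1.** *Suppose Assumption 1 holds with constant $\lambda>\lambda_c$.*

*(i) If $\mathbb E\xi\ne0$, Algorithm 1 recovers $\theta$ with at most $\log^*n+O(1)$ queries. With high probability, $\hat\theta$ is supported in $S$ and $\|\hat\theta-\theta\|_\infty\le2/\log n$.*

*(ii) If $\mathbb E\xi=0$, power iteration followed by thresholding recovers $\theta$ with $O(\log n)$ queries.*

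When $|\xi|$ is bounded away from zero, part (i) finds $S$ exactly. Part (ii) follows from standard random matrix theory and is included to complete the table.

**Theorem 2 (Converse above the threshold).** *Suppose Assumption 1 holds with constant $\lambda$. There are constants $C,c>0$ such that every algorithm with $T\le\log^*n-C$ queries fails. If $\mathbb E\xi=0$, every algorithm with $T\le c\log n$ queries fails.*

### 3.2. Upper and lower bounds below the threshold

**Theorem 3.** *Under Assumption 1, $\lceil(k/\lambda)\log^{3/2}n\rceil$ nonadaptive queries suffice to recover $\theta$.*

The estimator in Theorem 3 uses exhaustive search. Below $\lambda_c$, adaptivity saves at most a factor $n^{o(1)}$.

**Theorem 4 (Converse below the threshold).** *Suppose Assumption 1 holds with $\limsup\lambda<\lambda_c$, and fix $\epsilon>0$. Every algorithm with $T\le n^{-\epsilon}k/\lambda$ queries fails. Furthermore:*

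*(i) If $\lambda$ is constant and $s_*$ is the smallest nonnegative solution of $s=\lambda\phi(s)$, then with high probability*
$$\langle\hat v,\theta\rangle^2\le(\phi(s_*)+o(1))\,k^2/n .$$

*(ii) If $k=o(\sqrt n)$, the total variation distance between the algorithm's transcripts on $Y$ and on $W$ tends to zero.*

Part (i) says that $kn^{-\epsilon}$ unrestricted queries do not improve on the fixed point of state evolution. Part (ii) says that for $k=o(\sqrt n)$ they cannot even detect the spike. The critical case $\lambda=\lambda_c$ is not covered.

## 4. Inference problem on a Gaussian channel with hidden gains

Both converse theorems follow from a result about the following channel. Let $\theta$ be as in Definition 1, and let $g_1,\dots,g_T$ be independent $N(0,I_n)$ vectors, independent of $\theta$. The observations are
$$z_t=a_t\theta+g_t,\qquad a_t=a_t(\theta,z_1,\dots,z_{t-1}).$$
Let $Z$ be the $n\times T$ matrix with columns $z_t$ and rows $Z_i$. The gains $a=(a_1,\dots,a_T)$ are arbitrary measurable functions and are not observed. The channel has *energy $s$* if $\|a\|^2\le s$ for every value of $(\theta,Z)$.

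Throughout this section, fix $\delta\in(0,\beta/20]$ and write
$$M=n^\delta,\qquad b=k^2/n=k\rho .$$
Thus $k\ge M^{20}$ and $\rho\le M^{-20}$. We assume that $1\le T\le n$, that $0\le s\le\log\log\log n$, and that $n$ is large. All estimates are uniform in $T$, $s$, the gains and the matrix $V$ below.

**Proposition 1.** *Consider a channel with energy $s$, and let $V=V(Z)$ be an $n\times T$ matrix with orthonormal columns. With probability $1-O(M^{-1/4})$,*
$$\|V^\top\theta\|^2\le M^6\rho\,(k+T), \tag{2}$$
*and, if $T\le kM^{-16}$,*
$$\|V^\top\theta\|^2\le b\,\big[(1+o(1))\phi(s)+M^{-1/2}\big]. \tag{3}$$

Section 4.1 bounds the posterior probability that $S$ contains a given set. Section 4.2 deduces (2), and Section 4.3 proves (3).

### 4.1. Moments of likelihood ratios

Let $\mathbb P$ be the law of $(\theta,Z)$. Let $\mathbb Q$ be the law under which $\theta$ has its prior and $Z$ is an independent standard Gaussian matrix. Then
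$$\frac{d\mathbb P}{d\mathbb Q}=\prod_{i=1}^n\ell_i,\qquad \ell_i=\exp\Big(\theta_i\langle a,Z_i\rangle-\tfrac12\theta_i^2\|a\|^2\Big),\qquad a=a(\theta,Z). \tag{4}$$
For $A\subset[n]$ define
$$F_A(Z)=\mathbb E_\theta\Big[\prod_{i\notin A}\ell_i\ \Big|\ A\subset S\Big],$$
where the expectation is over the prior with $Z$ held fixed. In particular, $F_\emptyset$ is the likelihood ratio of $Z$. Put $\Delta=se^sb$.

**Lemma 1.** *For each fixed integer $m\ge2$ and every $A\subset[n]$, $\ \mathbb E_{\mathbb Q}F_A^m\le e^{m^2\Delta}$.*

*Proof.* Write $F_A^m$ as an expectation over independent copies $\theta^1,\dots,\theta^m$, each conditioned to have $A$ in its support. Fix these copies. Let $a^r=a(\theta^r,Z)$, and let $y_t=\sum_ra^r_t\theta^r$ with the coordinates in $A$ set to zero. The product of the $m$ integrands is
$$\exp\Big(\sum_t\langle y_t,z_t\rangle-\tfrac12\sum_t\|y_t\|^2\Big)\cdot\exp\Big(\sum_{r<r'}\langle a^r,a^{r'}\rangle\sum_{i\notin A}\theta^r_i\theta^{r'}_i\Big).$$
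The first factor has mean one under $\mathbb Q$, since $y_t$ depends only on $z_1,\dots,z_{t-1}$. The second is at most $\exp\big(s\sum_{i\notin A}\binom{N_i}2\big)$, where $N_i$ counts the copies that are nonzero at $i$. This bound does not depend on $Z$.

For $i\notin A$ the $N_i$ are independent $\mathrm{Binom}(m,\rho)$ variables. Use $e^x-1\le xe^x$ and $\binom j2\le1+(j-2)m$ for $2\le j\le m$ to get
$$\mathbb Ee^{s\binom{N_i}2}-1\le\sum_{j=2}^m\frac{(m\rho)^j}{j!}\,s\binom j2e^{s\binom j2}\le\frac{(m\rho)^2se^s}2\exp\big(m\rho e^{sm}\big)\le(m\rho)^2se^s.$$
The last step holds because $\rho e^{sm}\to0$. Multiplying over $i$ proves the lemma. ∎

From now on let $m=\lceil3/\delta\rceil$, so that $M^m\ge n^3$, and let $\Gamma=2m\Delta$. Let $\mathcal B$ be the event that $\ell_i\le M$ for all $i$.

**Lemma 2.** *We have $\mathbb P(\mathcal B)\ge1-1/n$. With $\mathbb P$-probability $1-O(M^{-1/4})$, the observation $Z$ satisfies*
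$$\mathbb P(A\subset S,\ \mathcal B\mid Z)\le M^{1/4}e^\Gamma(M^2\rho)^{|A|}\quad\text{for all nonempty }A\subset[n]. \tag{5}$$

*Proof.* Under $\mathbb P$,
$$\log\ell_i=\theta_i\sum_ta_tg_{t,i}+\tfrac12\theta_i^2\|a\|^2 .$$
Factoring out an exponential martingale gives $\mathbb E_{\mathbb P}\ell_i^m\le e^{(m^2+m)s/2}=n^{o(1)}$. Hence $\mathbb P(\ell_i>M)\le n^{-3+o(1)}$, which proves the first claim.

Let $\mathcal D$ be the event that $F_A>e^\Gamma M^{|A|}$ for some nonempty $A$. By Lemma 1 and Markov's inequality,
$$\mathbb Q(\mathcal D)\le\sum_{j\ge1}n^jM^{-mj}e^{m^2\Delta-m\Gamma}\le2n^{-2}e^{-m^2\Delta}.$$
Cauchy–Schwarz and $\mathbb E_{\mathbb Q}F_\emptyset^2\le e^{4\Delta}$ give $\mathbb P(\mathcal D)\le\sqrt2/n$. Also $\mathbb P(F_\emptyset<M^{-1/4})\le M^{-1/4}$, because $F_\emptyset$ is the likelihood ratio.

By Bayes' formula and the bound $\ell_i\le M$ for $i\in A$,
$$\mathbb P(A\subset S,\ \mathcal B\mid Z)\le(M\rho)^{|A|}F_A/F_\emptyset .$$
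This gives (5) outside the two exceptional events. ∎

### 4.2. Upper bound on alignment via expectation thresholds

A $p$-random set contains each element of $[n]$ independently with probability $p$. We use two published results.

*Park–Pham theorem* [12]. There is an absolute constant $C_0$ with the following property. Let $\mathcal F$ be an increasing family of subsets of $[n]$ that contains a $p$-random set with probability less than $1/2$. Then there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$, and
$$\sum_{G\in\mathcal G}\big(p/(C_0\log n)\big)^{|G|}\le1/2 .$$

*Matrix Chernoff bound* [17]. If $X_i$ are independent $T\times T$ matrices with $0\preceq X_i\preceq I$ and $\sum_i\mathbb EX_i\preceq I$, then $\Pr(\|\sum_iX_i\|\ge x)\le Te^{e-1-x}$.

Given $V$, call a set $A\subset[n]$ *aligned* if some unit vector $v$ in the column span of $V$ satisfies
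$$\Big(\sum_{i\in A}|v_i|\Big)^2>M^5\rho\,(|A|+T).$$

**Lemma 3.** *For every fixed $V$ there is a family $\mathcal G$ of nonempty sets such that every set with an aligned subset contains a member of $\mathcal G$, and $\sum_{G\in\mathcal G}(M^3\rho)^{|G|}\le1/2$.*

*Proof.* Let $\Omega$ be a $p$-random set with $p=M^4\rho<1$. Let $V_i\in\mathbb R^T$ be the rows of $V$, and put $w_i=p+\|V_i\|^2$. Since $\sum_i\|V_i\|^2=T$, with probability at least $4/5$,
$$\sum_{i\in\Omega}\|V_i\|^2\le5pT .$$
Since $\sum_iV_iV_i^\top=I$, the matrices $X_i=\mathbf 1\{i\in\Omega\}V_iV_i^\top/w_i$ satisfy the hypotheses of the matrix Chernoff bound. Thus $\|\sum_iX_i\|\le2\log n$ with probability at least $1-e^2/n$.

On these two events, for every $A\subset\Omega$ and every unit vector $v=Vu$,
$$\Big(\sum_{i\in A}|v_i|\Big)^2\le\Big(\sum_{i\in A}w_i\Big)\sum_{i\in\Omega}\frac{\langle V_i,u\rangle^2}{w_i}\le(p|A|+5pT)\,2\log n\le M^5\rho\,(|A|+T).$$
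So $\Omega$ has an aligned subset with probability less than $1/2$. Apply the Park–Pham theorem to the family of sets with an aligned subset, and note that $p/(C_0\log n)\ge M^3\rho$. ∎

Put $\eta=\sqrt s\,(\log n)^{-1/4}$.

**Lemma 4.** *With probability $1-O(M^{-1/4})$, every $A\subset S$ and every unit vector $v$ in the column span of $V(Z)$ satisfy*
$$\sum_{i\in A}|v_i|\le\sqrt{M^5\rho\,(|A|+T)}+\eta\sqrt b. \tag{6}$$

*Proof.* Fix $Z$ satisfying (5), and take $\mathcal G$ from Lemma 3 for $V(Z)$. Let $U$ be the union of a maximal collection of disjoint members of $\mathcal G$ contained in $S$. Then $S\setminus U$ has no aligned subset.

Let $r=\lfloor2\Gamma/\log M\rfloor+1$. If $|U|\ge r$, then $S$ contains disjoint sets $G_1,\dots,G_j\in\mathcal G$ of total size at least $r$. Apply (5) to each such union:
$$\mathbb P(|U|\ge r,\ \mathcal B\mid Z)\le M^{1/4}e^\Gamma M^{-r}\sum_{j\ge1}\Big(\sum_{G\in\mathcal G}(M^3\rho)^{|G|}\Big)^j\le M^{1/4}M^{-r/2}\le M^{-1/4}.$$
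Hence, with probability $1-O(M^{-1/4})$,
$$|U|\le\frac{2\Gamma}{\log M}=\frac{4m\,se^sb}{\delta\log n}\le\eta^2b .$$
The set $A\setminus U$ is not aligned, and $\sum_{i\in U}|v_i|\le\sqrt{|U|}$. Adding the two bounds gives (6). ∎

Taking $A=S$ in (6), and using $|\theta_i|\le1$ and $\mathbb P(|S|>2k)\le e^{-k/3}$, proves (2).

### 4.3. Sharp upper bound by comparison with fixed gains

Let $\tau=M^6/\sqrt n$. For a deterministic $a^0\in\mathbb R^T$, let $\mathbb P_{a^0}$ be the law of the channel with gains $a^0$.

**Lemma 5.** *Suppose $\|a^0\|^2\le s$, and let $w=w(Z)$ satisfy $\|w\|\le1$ and $\|w\|_\infty\le\tau$. Then*
$$\mathbb P_{a^0}\Big(\langle w,\theta\rangle>\sqrt b\,\big(\sqrt{\phi(s)}+M^{-2/3}\big)\Big)\le3e^{-k/M^{15}} .$$

*Proof.* Under $\mathbb P_{a^0}$ the pairs $(\theta_i,Z_i)$ are i.i.d. Let $\bar\theta_i=\mathbb E[\theta_i\mid Z_i]$ and $\pi_i=\mathbb P_{a^0}(\theta_i\ne0\mid Z_i)$. Write $\ell(x)=\exp(x\langle a^0,Z_i\rangle-x^2\|a^0\|^2/2)$. Since $\mathbb E_{\mathbb Q}\,\ell(x)\ell(x')=e^{xx'\|a^0\|^2}$, Bayes' formula gives
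$$\mathbb E\bar\theta_i^2=\mathbb E_{\mathbb Q}\frac{\rho^2\big(\mathbb E_\xi[\xi\ell(\xi)]\big)^2}{1-\rho+\rho\,\mathbb E_\xi\ell(\xi)}\le\frac{\rho^2\phi(s)}{1-\rho}.$$
Therefore $n\mathbb E\bar\theta_i^2\le\kappa^2$, where $\kappa=\sqrt b\,(\sqrt{\phi(s)}+1/M)$.

We first bound $\langle w,\bar\theta\rangle$. Each term $|w_i\bar\theta_i|$ is at most $\tau$, and also at most $\kappa w_i^2/2+\bar\theta_i^2/(2\kappa)$. Hence
$$\langle w,\bar\theta\rangle\le\frac\kappa2+\sum_i\min\Big\{\frac{\bar\theta_i^2}{2\kappa},\tau\Big\}.$$
The summands are independent, lie in $[0,\tau]$, and have total mean at most $\kappa/2$. By the Chernoff bound, their sum exceeds $(1+1/M)\kappa/2$ with probability at most
$$\exp\big(-\kappa/(6\tau M^2)\big)\le\exp\big(-k/(6M^9)\big).$$

Next we bound $\langle w,\theta-\bar\theta\rangle$. The $\pi_i$ are i.i.d. in $[0,1]$ with mean $\rho$, so $\sum_i\pi_i\le2k$ except with probability $e^{-k/3}$. Given such a $Z$, the variables $w_i(\theta_i-\bar\theta_i)$ are independent, centered and bounded by $2\tau$. Their total variance is at most $2k\tau^2=2M^{12}\rho$. By Bernstein's inequality, their sum exceeds $\sqrt b/M$ with probability at most $\exp(-k/(6M^{14}))$.

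Outside these three events, $\langle w,\theta\rangle\le(1+1/M)\kappa+\sqrt b/M$. The lemma follows because $\phi(s)\le\log\log n$. ∎

*Proof of (3).* For a unit vector $u\in\mathbb R^T$, let $w^u$ be $Vu$ with its entries clipped to $[-\tau,\tau]$. Take $n^{-3}$-nets of the ball $\{\|a^0\|^2\le s\}$ and of the unit sphere in $\mathbb R^T$, each of size at most $n^{4T}$.

We have $\max_i\|Z_i\|\le n$ except with probability $e^{-n}$. On this event, replacing $a(\theta,Z)$ by the nearest net point changes the logarithm of (4) by at most $n\cdot n^{-3}(n+\sqrt s)\le1$. So on this event,
$$d\mathbb P\le e\sum_{a^0}d\mathbb P_{a^0}.$$
Apply Lemma 5 to every pair of net points $(a^0,u)$. The total failure probability under $\mathbb P$ is at most
$$e^{-n}+3e\,n^{8T}e^{-k/M^{15}}=O(1/n),$$
since $T\le kM^{-16}$. Clipping is a contraction, so with this probability every unit vector $u$ satisfies
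$$\langle w^u,\theta\rangle\le\sqrt b\,\big(\sqrt{\phi(s)}+M^{-2/3}\big)+n^{-5/2}. \tag{7}$$

It remains to bound the effect of clipping. Let $v=Vu$, $A=\{i\in S:|v_i|>\tau\}$ and $x=\sum_{i\in A}|v_i|$. Then $\langle v-w^u,\theta\rangle\le x$. Also $|A|\le x/\tau$, so
$$\sqrt{M^5\rho|A|}\le\sqrt{x\sqrt b/M}\le\frac x2+\frac{\sqrt b}{2M}.$$
Since $M^5\rho T\le bM^{-11}$, inequality (6) gives $x\le(2\eta+2/M)\sqrt b$. Combining this with (7) and maximizing over $u$,
$$\|V^\top\theta\|\le\sqrt b\,\big(\sqrt{\phi(s)}+2\eta+M^{-1/2}\big).$$
By (1), $\eta\le o(1)\sqrt{\phi(s)}$. Squaring, with $(x+y)^2\le(1+1/\log n)x^2+(1+\log n)y^2$, gives (3). ∎

## 5. Proofs of main results

We first relate query algorithms to the channel of Section 4. Append the output $\hat v$ as query number $T+1$. By Gram–Schmidt, padding if necessary, we may assume that the queries are orthonormal for every sequence of responses. Let $\Pi_t$ project onto the span of the first $t$ queries, and put
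$$E_t=\mu^2\|\Pi_t\theta\|^2 .$$
By Assumption 1,
$$\langle\hat v,\theta\rangle^2\le E_{T+1}/\mu^2\le kE_{T+1}/\log^2n. \tag{8}$$

By Lemma 6 in Appendix A, the responses can be simulated exactly from
$$z_t=\mu\langle v_t,\theta\rangle\theta+g_t .$$
We give the algorithm these vectors instead and condition on its random seed. Then $v_t$ is a function of $z_1,\dots,z_{t-1}$.

For a given $s$, the *truncated run* uses the same $\theta$ and $g_t$, but has gains
$$a_t=\mu\langle v_t,\theta\rangle\mathbf 1\{E_t\le s\}.$$
Since $E_t$ is nondecreasing, this is a channel with energy $s$. The two runs make the same queries up to and including the first $t$ with $E_t>s$. Consequently,
$$\mathbb P(E_t>s)=\mathbb P^{\rm trunc}(E_t>s),\qquad \mathbb P(E_{t-1}\le s,\ E_t>s')\le\mathbb P^{\rm trunc}(E_t>s'). \tag{9}$$

*Proof of Theorem 1.* Part (i) is proved in Appendix B.

For (ii), the ratio $\phi(s)/s$ is nondecreasing when $\mathbb E\xi=0$, so $\lambda_c=(\mathbb E\xi^2)^{-2}$. Hence $\mu\|\theta\|^2/\sqrt n$ tends to $\omega=\sqrt{\lambda/\lambda_c}>1$. By [1], the top eigenvalue of $Y/\sqrt n$ tends to $\omega+1/\omega$, and its eigenvector has squared correlation $1-\omega^{-2}+o(1)$ with $\theta/\|\theta\|$. The other eigenvalues have magnitude at most $2+o(1)$.

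Thus $O(\log n)$ power iterations from a uniform random start give a unit vector
$$w=\alpha\,\theta/\|\theta\|+w^\perp,\qquad w^\perp\perp\theta,$$
with $|\alpha|$ bounded away from zero with high probability. Given $\theta$, the law of $w$ is invariant under rotations fixing $\theta$. So $\|w^\perp\|_\infty\le3\sqrt{\log n/n}$ with high probability. Zeroing the entries of $w$ of at most this magnitude leaves a vector supported in $S$ and within $O(\sqrt{k\log n/n})=o(1)$ of $\alpha\theta/\|\theta\|$. ∎

*Proof of Theorem 2.* Take $\delta=\beta/20$. By (3), (9) and $\mu^2b=\lambda$, for $t=O(\log n)$ and $s\le\log\log\log n$,
$$\mathbb P\Big(E_{t-1}\le s,\ E_t>\lambda\big(2\phi(s)+M^{-1/2}\big)\Big)=O(M^{-1/4}). \tag{10}$$
Let $C_1=5\max\{\lambda,1\}$, $r_0=0$ and $r_{t+1}=C_1e^{r_t}$. The numbers $u_t=r_t+\log(2C_1)$ satisfy
$$u_{t+1}=e^{u_t}/2+\log(2C_1)\le e^{u_t}.$$
So $r_T\le\log\log\log n$ whenever $T\le\log^*n-\log^*u_0-4$. By (1), (10) and a union bound, with high probability $E_t\le r_t$ for all $t\le T+1$. Then $E_{T+1}\le C_1\log\log n$, and the algorithm fails by (8).

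If $\mathbb E\xi=0$, then $\phi(s)\le e^s-1\le2s$ on $[0,1]$. The same argument applies with $r_t=C_1^tM^{-1/2}$, as long as $r_T\le1$. This holds for $T\le\delta\log n/(2\log C_1)$. ∎

*Proof of Theorem 3.* Let $T=\lceil(k/\lambda)\log^{3/2}n\rceil$ and $D=\lceil\mu^2\rceil$. Assumption 1 gives $TD=o(n)$ and $D\rho=o(1)$. Choose $T$ disjoint groups of $D$ coordinates and query their normalized indicator vectors. With these vectors as the columns of $V$, we observe
$$YV=\mu\theta\alpha^\top+WV,\qquad\alpha=V^\top\theta .$$

Fix $c>0$ with $\Pr(|\xi|\ge c)\ge1/2$. Independently, with probability at least $D\rho/3$, each group contains exactly one nonzero entry of $\theta$ and that entry has magnitude at least $c$. Since $TD\rho\ge T\mu^2\rho\ge\log^{3/2}n$, with high probability $\|\alpha\|^2\ge c^2T\rho/4$. Therefore
$$\mu\|\theta\|\|\alpha\|=\Omega\big(\sqrt k\,\log^{3/4}n\big).$$
With high probability, both $\theta$ and $\alpha$ have at most $2k$ nonzero entries.

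Let $(\hat v,\hat u)$ maximize $v^\top YVu$ over unit vectors with at most $2k$ nonzero entries each. Every $v^\top WVu$ is Gaussian with variance at most $2$. A union bound over supports and $1/4$-nets shows that the supremum of $|v^\top WVu|$ over these pairs is $O(\sqrt{k\log n})$ with high probability. Comparing with the pair $(\theta/\|\theta\|,\alpha/\|\alpha\|)$ gives
$$|\langle\hat v,\theta\rangle|\ge\big(1-O(\log^{-1/4}n)\big)\|\theta\|. \qquad ∎$$

*Proof of Theorem 4.* Take $\delta=\min\{\beta/20,\epsilon/24\}$, so that $T\le M^{-24}k/\lambda$ and $T+1\le n$. Choose a constant $s>0$ with $\limsup\lambda\phi(s)<s$, and consider the run truncated at $s$.

If $\lambda\ge M^{-7}$, then $T+1\le kM^{-16}$. By (3), with high probability
$$E_{T+1}\le\lambda\phi(s)+o(1)<s .$$
If $\lambda<M^{-7}$, then by (2), with high probability
$$E_{T+1}\le M^6\lambda\Big(1+\frac{T+1}k\Big)\le2M^{-1}+M^{-18}<s .$$
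By (9), the original run also has $E_{T+1}\le s$ with high probability. It fails by (8).

For (i), convexity gives $\lambda\phi(s')<s'$ for every $s'\in(s_*,s]$. The argument above therefore applies to each such $s'$, and yields $\langle\hat v,\theta\rangle^2\le s'b/\lambda$ with high probability. Let $s'$ decrease to $s_*=\lambda\phi(s_*)$.

For (ii), the original and truncated runs coincide with high probability. Since $b\to0$, Lemma 1 gives $\mathbb E_{\mathbb Q}F_\emptyset^2\le e^{4\Delta}\to1$. So the law of $Z$ is within $o(1)$ of its law under $\mathbb Q$ in total variation. Under $\mathbb Q$, the simulation of Lemma 6 produces the transcript on $W$. ∎

## Appendix A. Conditioning lemma

This is the Gaussian conditioning step of [15], in the form needed here. Write $\Pi_t^\perp=I-\Pi_t$.

**Lemma 6.** *Suppose the queries are orthonormal.*

*(a) The responses can be simulated exactly, without knowledge of $\theta$ or $\mu$, from vectors $z_t=\mu\langle v_t,\theta\rangle\theta+g_t$ with fresh $g_t\sim N(0,I_n)$.*

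*(b) On an enlarged probability space, $\Pi_t^\perp Wv_t=\Pi_t^\perp g_t$. Here $g_t\sim N(0,I_n)$ is independent of $\theta$, the seed, the earlier responses and $g_1,\dots,g_{t-1}$.*

*Proof.* We claim that, given $\theta$, the seed and the first $t-1$ responses, $\Pi_{t-1}^\perp W\Pi_{t-1}^\perp$ is a GOE matrix on the range of $\Pi_{t-1}^\perp$. This holds for $t=1$. Assuming it for $t$, write the matrix in an orthonormal basis that starts with $v_t$. Its first column is
$$\Pi_{t-1}^\perp Wv_t\sim N\big(0,\ \Pi_{t-1}^\perp+v_tv_t^\top\big),$$
and the remaining block is an independent GOE matrix. The rest of the response,
$$\Pi_{t-1}Yv_t=\sum_{r<t}\langle Yv_r,v_t\rangle v_r,$$
is determined by the past. This proves the claim for $t+1$.

For (a), return this known part plus $\Pi_{t-1}^\perp z_t+\chi_tv_t$, with an independent $\chi_t\sim N(0,1)$. For (b), set $g_t=\Pi_t^\perp Wv_t+\Pi_tg_t'$, with an independent $g'_t\sim N(0,I_n)$. ∎

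## Appendix B. Analysis of message passing

We prove Theorem 1(i).

**The schedule.** We have $s_1=\lambda(\mathbb E\xi)^2>0$ and $\lambda\phi(s)\ge(\lambda/\lambda_c)s$. So $s_t$ exceeds any given constant after $O(1)$ steps. Keeping only the odd terms of the series for $\phi$ gives
$$\phi(s)\ge\mathbb E[\xi\xi'\sinh(s\xi\xi')]\ge c\sinh(cs)$$
for some $c>0$. Hence $c\lambda\phi(s)/2\ge e^{cs/2}$ for large $s$. From that point $cs_t/2$ grows at least by exponentiation, and $J\le\log^*n+O(1)$.

For $t\le J$ we have $s_t\ge\min\{2,\lambda/\lambda_c\}\,s_{t-1}$. By convexity, $d_{t+1}\ge c'(\phi(s_t)-\phi(0))$ for a constant $c'>0$. Thus all the $d_t$ are bounded away from zero, and
$$s_{J+1}=\exp\big(\Theta(\sqrt{\log n})\big).$$

**An ideal process.** Take $g_t$ from Lemma 6(b) and define
$$B^t=\sum_{r\le t}\sqrt{s_r-s_{r-1}}\,\big(\sqrt{\gamma_r}\,g_r+\sqrt{1-\gamma_r}\,\zeta_r\big),\qquad X^t=s_t\theta+B^t .$$
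The coordinates of $B^t$ are independent Brownian motions observed at times $s_t$, and they are independent of $\theta$. Define $H^t$ from $X$ as $h^t$ is defined from $x$.

For a standard Brownian motion $B$, the process $f_s(B_s)$ is a martingale, and
$$\mathbb Ef_s(B_s)^2=\mathbb E\big[\xi f_s(s\xi+B_s)\big]=\phi(s).$$
It follows that
$$\mathbb E[H^t_iH^r_i\mid\theta_i=0]=d_t\mathbf 1\{t=r\},\qquad\mathbb E[\theta_iH_i^t]=\rho d_t .$$

Let $R=\exp(\log^{4/5}n)$. Both $|f_s(x)|$ and $|f_s'(x)|$ are at most $e^{|x|}$, and the algorithm uses $f_s$ only for $s\le2\sqrt{\log n}$. So the fourth moments of $H^t_i$ given $\theta_i$ are $e^{O(\sqrt{\log n})}$. By Chebyshev's inequality and Gaussian tail bounds, with high probability the following hold for all $r\le t\le J+1$:
$$\Big|\frac{\langle H^t,H^r\rangle}n-d_t\mathbf 1\{t=r\}\Big|\le Rn^{-\beta/2},\qquad\Big|\frac{\langle H^t,\theta\rangle}k-d_t\Big|\le Rn^{-\beta/2},\qquad|\langle v_r,g_t\rangle|\le R. \tag{11}$$
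The last bound uses that $g_t$ is independent of $v_r$ for $r\le t$.

With high probability we also have $\|\theta\|_1\le2k$ and $\max_{t\le J}\|X^t\|_\infty=O(\log^{3/4}n)$. Then $f_s$ and $f_s'$ are bounded by $R$ within distance one of all these coordinates. We work on the intersection of these events.

**Tracking the ideal process.** We show by induction that, for a constant $C$ and $\varepsilon_t=R^{Ct}n^{-\beta/2}$,
$$\|x^t-X^t\|_\infty\le\varepsilon_t,\qquad\big\|\sqrt n\,v_t-H^t/\sqrt{d_t}\big\|_\infty\le\varepsilon_t. \tag{12}$$
Note that $\varepsilon_{J+1}=n^{-\beta/2+o(1)}$ and $x^0=X^0$. Suppose (12) holds before time $t$. Call a quantity *small* if it is at most $R^{O(1)}\varepsilon_{t-1}$, with an exponent independent of $t$ and $C$.

The derivative bound shows that $\|h^t-H^t\|_\infty$ is small. By (11), $|\langle h^t,v_r\rangle|/\sqrt n$ is small for $r<t$. Since $\|v_r\|_\infty\le R^{O(1)}/\sqrt n$, the norm $\|\Pi_{t-1}h^t\|_\infty$ is small. By (11) again, $\|\Pi_{t-1}^\perp h^t\|^2/n$ differs from $d_t$ by a small amount. Normalizing shows that $\|\sqrt n\,v_t-H^t/\sqrt{d_t}\|_\infty$ is small.

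Next,
$$\mu\langle v_t,\theta\rangle=\sqrt\lambda\,\langle\sqrt n\,v_t,\theta\rangle/k$$
differs from $\sqrt{\lambda d_t}$ by a small amount. By Lemma 6(b),
$$\Pi_t^\perp Yv_t=\mu\langle v_t,\theta\rangle\theta+g_t-\sum_{r\le t}\big(\mu\langle v_t,\theta\rangle\langle v_r,\theta\rangle+\langle v_r,g_t\rangle\big)v_r .$$
Since $|\langle v_r,\theta\rangle|\le R^{O(1)}k/\sqrt n$, the last sum has sup norm at most $R^{O(1)}(\rho+n^{-1/2})$, which is small. Finally,
$$x^t-X^t=x^{t-1}-X^{t-1}+\sqrt{\gamma_t(s_t-s_{t-1})}\,\big(\Pi_t^\perp Yv_t-\sqrt{\lambda d_t}\,\theta-g_t\big),$$
so $\|x^t-X^t\|_\infty$ is small. Taking $C$ large enough closes the induction.

**The output.** With high probability $\|B^{J+1}\|_\infty\le3\sqrt{s_{J+1}\log n}$. Together with (12), this gives
$$\|x^{J+1}/s_{J+1}-\theta\|_\infty\le1/\log n .$$
Thresholding removes every coordinate outside $S$ and leaves an error of at most $2/\log n$ on $S$. Hence $\|\hat\theta-\theta\|^2=o(k)$, and Algorithm 1 recovers $\theta$. ∎
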